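# KY FAN'S INEQUALITY WITHOUT COMPACTNESS: APPROXIMATE STRONG SOLUTIONS OF LADDER-FREE VECTOR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a nonempty closed bounded convex set in an arbitrary Banach space. Let $\varphi:K\times K\to\mathbb R$ be norm upper semicontinuous in the first variable, convex in the second, and zero on the diagonal. We prove that for every $\varepsilon>0$ there is $\hat x\in K$ with
$$\varphi(\hat x,z)\ge-\varepsilon\|z-\hat x\|,\quad\forall z\in K,$$
unless $\varphi$ has a *ladder*: a sequence $(x_n)$ such that $\varphi(x_n,\cdot)\ge\delta>0$ on the convex hull of the preceding terms. Neither compactness nor monotonicity is assumed. This gives approximate strong solutions of coercive generalized vector variational inequalities having one upper semicontinuous scalarization without ladders, under the usual convexity assumptions. We also prove two converses. For monotone $\varphi$ that are uniformly Lipschitz in the second variable, absence of ladders is equivalent to approximate solvability on all closed convex subsets. For bounded continuous single-valued operators, it is equivalent to approximate solvability of all finite systems of copies with a ladder-free coupling.

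## 1. Introduction

All vector spaces are real and all topologies are Hausdorff. We fix a locally convex space $Z$ and a closed convex cone $C\ne Z$ with nonempty interior. For $v\in Z$, the symbols $v\le0$, $v<0$ and $v\not<0$ mean $v\in-C$, $v\in-\mathrm{int}\,C$ and $v\notin-\mathrm{int}\,C$, respectively.

Let $K$ be a nonempty convex set in a Banach space $X$, and let $D$ be a subset of a locally convex space $Y$. Given $T:K\to2^D$ and $f:K\times D\times K\to Z$, the *generalized vector variational inequality* asks for a *strong solution*:

**(V)** Find $\hat x\in K$ and $\hat y\in T(\hat x)$ with $f(\hat x,\hat y,z)\not<0$ for all $z\in K$.

For $e\in\mathrm{int}\,C$ and $\varepsilon\ge0$, its approximate form is:

**(V$_\varepsilon$)** Find $\hat x\in K$ and $\hat y\in T(\hat x)$ with $f(\hat x,\hat y,z)+\varepsilon\|z-\hat x\|e\not<0$ for all $z\in K$.

With $Z=\mathbb R$, $C=\mathbb R_+$ and $e=1$, we obtain the following problems.

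**(EP)** If $f(x,y,z)=\varphi(x,z)$, then (V) is Ky Fan's inequality, or the equilibrium problem, and (V$_\varepsilon$) reads
$$\varphi(\hat x,z)\ge-\varepsilon\|z-\hat x\|,\quad\forall z\in K.\tag{1}$$

**(GVI)** If $D=X^*$ and $f(x,y,z)=\langle y,z-x\rangle$, we get the generalized variational inequality. For $K=X$, problem (V$_\varepsilon$) asks for $\hat y\in T(\hat x)$ with $\|\hat y\|\le\varepsilon$.

**(FP)** If $g:K\to K$ and $\varphi(x,z)=\|z-g(x)\|-\|x-g(x)\|$, then for $\varepsilon<1$ the solutions of (1) are the fixed points of $g$.

Kien, Wong and Yao (2008) solved (V) for discontinuous operators by applying one positive functional to $f$ and using the theorems of Ky Fan and Sion. Their basic theorem takes place in a dual Banach space, where bounded sets are relatively weak* compact. To leave that setting they put compactness into the coercivity condition. Their theorem for star-pseudomonotone operators assumes reflexivity.

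We ask what remains when there is no compactness at all. Exact solutions are lost, already for constant operators on the unit ball of $c_0$. Approximate solutions can be lost as well. Every noncompact convex set in a normed space has a continuous self-map without fixed points (Klee, 1955), and a coercive maximal monotone operator need not have dense range (Gossez, 1972).

Approximate solutions are known to exist without compactness under several structural assumptions. Ekeland's principle (Ekeland, 1974) extends to bifunctions satisfying a triangle inequality or a cyclic condition; see Oettli and Théra (1993), Bianchi et al. (2005), and Castellani and Giuli (2016). Gossez (1971) treated monotone operators of dense type. For zero-sum games, compactness can be replaced by conditions on iterated limits (Young, 1971; Simons, 1972). Holzman (2023), extending Hanneke et al. (2021), proved that all subgames of a win-lose game have a value exactly when it does not contain the game in which the larger of two integers wins.

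Our purpose is to prove a theorem of the last kind for Ky Fan's inequality itself, where no potential, monotonicity or zero-sum structure is available. A *ladder* for $\varphi$ is a bounded sequence $(x_n)$ in $K$ such that, for some $\delta>0$,
$$\varphi(x_n,z)\ge\delta,\quad\forall n\ge2,\ \forall z\in\mathrm{co}\{x_1,\dots,x_{n-1}\}.\tag{2}$$
Theorem 3.3 shows that, on a closed bounded convex set, ladders are the only possible obstruction to (1). It assumes only that $\varphi$ is norm upper semicontinuous in $x$, convex in $z$ and zero on the diagonal. Theorem 3.5 is the corresponding result for (V$_\varepsilon$). Both allow unbounded sets under a coercivity condition.

For bounded operators in reflexive spaces, absence of ladders reduces to quasimonotonicity in the topological sense of Calvert and Webb (1971) and Hess (1972). In that setting the conclusion is classical for demicontinuous operators: one adds a small multiple of the duality mapping and uses weak compactness. We proceed differently. We lift the problem to probability vectors on a well-ordered set and add a small multiple of the game in which the *smaller* ordinal wins. On the integers this is, up to sign, the skew operator of Gossez (1972), whose two signs are known to behave differently (Bauschke and Borwein, 1999). The finite-dimensional solutions of the perturbed problem then either converge in norm along an ultrafilter or contain a ladder.

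Section 2 collects definitions and tools. Section 3 contains the existence theorems. Section 4 shows in which senses the ladder condition is necessary.

## 2. Preliminaries

Unless stated otherwise, topological terms in a Banach space refer to the norm. We put $t^+=\max\{t,0\}$ and write $B_r$ for the closed ball of radius $r$ about the origin.

**Definition 2.1.** Let $K$ be a convex set in a locally convex space and let $\varphi:K\times K\to\mathbb R$.

(a) $\varphi$ is a *Fan function* if $\varphi(\cdot,z)$ is upper semicontinuous (u.s.c.), $\varphi(x,\cdot)$ is convex, and $\varphi(x,x)=0$, for all $x,z\in K$.

(b) In a Banach space, a point $\hat x\in K$ satisfying (1) is an *$\varepsilon$-solution* for $\varphi$ on $K$.

(c) A bounded sequence in $K$ satisfying (2) is a *ladder of height $\delta$*. A bounded sequence with $\inf_{k<n}\varphi(x_n,x_k)>0$ is a *weak ladder*.

Both properties in (c) pass to subsequences. Every ladder is a weak ladder, and the converse holds if each $\varphi(x,\cdot)$ is affine.

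**Proposition 2.2.** *Let $K$ be a convex set in a Banach space and let $\varphi,\psi:K\times K\to\mathbb R$.*

*(a) If $\varphi$ has no ladder, $\psi$ has no weak ladder, and each $\psi(x,\cdot)$ is convex, then $\varphi+\psi$ has no ladder.*

*(b) Suppose $\psi(x,z)=h_x(z)-h_x(x)$, where $h_x:K\to\mathbb R$. If $(x_n)$ is a weak ladder for $\psi$, then no subsequence of $(h_{x_n})$ converges uniformly on $\{x_1,x_2,\dots\}$ to a bounded function.*

*(c) Suppose $K$ is weakly compact, each $\varphi(\cdot,z)$ is weakly u.s.c., each $\varphi(x,\cdot)$ is continuous, and $\varphi$ vanishes on the diagonal. Then $\varphi$ has no ladder.*

*Proof.* (a) Let $(x_n)$ be a ladder of height $\delta$ for $\varphi+\psi$. Color a pair $k<n$ according to whether $\psi(x_n,x_k)\ge\delta/2$. Ramsey's theorem gives a subsequence all of whose pairs have the same color. Since $\psi$ has no weak ladder, $\psi(x_n,x_k)<\delta/2$ along this subsequence. By convexity the same bound holds on the convex hull of the preceding terms. So the subsequence is a ladder for $\varphi$.

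(b) Suppose a subsequence converges uniformly to a bounded function $h$. Thin it so that $h(x_n)$ converges. Along the resulting sequence $\psi(x_{n+1},x_n)\to0$, which is impossible.

(c) Let $\bar x$ be a weak cluster point of a ladder of height $\delta$. Then $\varphi(\bar x,\cdot)\ge\delta$ on $\mathrm{co}\{x_1,x_2,\dots\}$, hence on its closure. This closure contains $\bar x$, contrary to $\varphi(\bar x,\bar x)=0$. $\square$

We use two classical theorems, from Fan (1972) and Sion (1958). The first is needed only on polytopes.

**Theorem 2.3 (Ky Fan).** *If $\varphi$ is a Fan function on a nonempty compact convex set $F$, then some $x\in F$ satisfies $\varphi(x,z)\ge0$ for all $z\in F$.*

**Theorem 2.4 (Sion).** *Let $A,B$ be nonempty convex sets in topological vector spaces, with $B$ compact. Let $\pi:A\times B\to\mathbb R$ be convex and lower semicontinuous in the first variable, and concave and u.s.c. in the second. Then $\inf_A\max_B\pi=\max_B\inf_A\pi$.*

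## 3. Existence of approximate solutions for discontinuous operators

For a nonempty set $\Gamma$, put
$$\Delta(\Gamma)=\Big\{p\in\ell_1(\Gamma):p\ge0,\ \sum_ip(i)=1\Big\}.$$
We write $p(E)=\sum_{i\in E}p(i)$, and $1_i$ for the unit mass at $i$. When $\Gamma$ is well ordered, define
$$s(p,q)=\sum_{i<j}p(i)q(j)-\sum_{i>j}p(i)q(j).\tag{3}$$
This is a bilinear form on $\ell_1(\Gamma)$ with $s(p,p)=0$ and $|s(p,q)|\le\|p\|\,\|q\|$. The next lemma shows that it detects every failure of norm convergence, always with the same sign.

**Lemma 3.1.** *Let $\Gamma$ be well ordered, let $(p_a)_{a\in A}$ be a family in $\Delta(\Gamma)$, and let $\mathcal U$ be an ultrafilter on $A$. If $(p_a)$ does not converge in norm along $\mathcal U$, then*
$$\lim_{b,\mathcal U}\ \lim_{a,\mathcal U}\ s(p_a,p_b)<0.$$

*Proof.* All limits are taken along $\mathcal U$. Identify $\Gamma$ with an interval of ordinals $[0,\kappa)$. For $E\subset\Gamma$ put
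$$\mu(E)=\lim_ap_a(E),\qquad m(j)=\mu(\{j\}),\qquad m(E)=\sum_{j\in E}m(j).$$
Then $\mu$ is finitely additive, $\mu(\Gamma)=1$, and $m(E)\le\mu(E)$.

If $m(\Gamma)=1$, then for every finite set $E$,
$$\lim_a\|p_a-m\|\le\mu(\Gamma\setminus E)+m(\Gamma\setminus E)=2(1-m(E)),$$
so $p_a\to m$ in norm. Hence $m(\Gamma)<1$. Let $\lambda\le\kappa$ be the least ordinal for which
$$c:=\mu([0,\lambda))-m([0,\lambda))>0.$$
It is a nonzero limit ordinal, because $\mu$ and $m$ agree on singletons. By minimality,
$$\mu([\alpha,\lambda))=\mu([0,\lambda))-m([0,\alpha))\ge c,\quad\forall\alpha<\lambda.\tag{4}$$

Fix $\eta>0$. The function $j\mapsto\lfloor\mu([0,j])/\eta\rfloor$ is nondecreasing and takes finitely many values. Its nonempty level sets are therefore finitely many order intervals. Split each of them into its least element $j_0$ and the rest, which we call a *remainder*. If $I$ is a remainder, then
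$$\mu(I\cap[0,j])=\mu([0,j])-\mu([0,j_0])<\eta,\quad\forall j\in I.\tag{5}$$

We have partitioned $\Gamma$ into finitely many intervals. For two of them, $I$ and $J$, let $s_{IJ}$ be the part of (3) with $i\in I$ and $j\in J$. If $I$ precedes $J$, then
$$s_{IJ}(p_a,p_b)+s_{JI}(p_a,p_b)=p_a(I)p_b(J)-p_a(J)p_b(I),$$
and the iterated limit of this expression is zero. If $I=\{j_0\}$, then $s_{II}=0$. If $I$ is a remainder and $q\in\Delta(\Gamma)$, then (5) gives
$$\lim_as_{II}(p_a,q)=\sum_{j\in I}q(j)\big[\mu(I\cap[0,j))-\mu(I\setminus[0,j])\big]\le q(I)\big(2\eta-\mu(I)\big).$$
The limit passes under the sum because $q$ is summable and the other factors are uniformly bounded. Summing over the remainders, we obtain
$$\lim_b\lim_as(p_a,p_b)\le2\eta-\sum_I\mu(I)^2.$$

One member of the finite partition meets $[0,\lambda)$ in a cofinal set. Being an interval, it contains some $[\alpha,\lambda)$ with $\alpha<\lambda$. It is infinite, so it is a remainder, and its measure is at least $c$ by (4). The iterated limit is therefore at most $2\eta-c^2$. Since $c$ does not depend on $\eta$, the lemma follows. $\square$

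On sets of probability vectors, the perturbation by $s$ produces exact solutions.

**Theorem 3.2.** *Let $\Gamma$ be well ordered, let $P\subset\Delta(\Gamma)$ be nonempty, closed and convex, and let $\Phi$ be a Fan function on $P$ without ladders. For every $\varepsilon>0$ there is $p\in P$ such that*
$$\Phi(p,q)+\varepsilon s(p,q)\ge0,\quad\forall q\in P.$$

*Proof.* Let $A$ be the family of nonempty finite subsets of $P$. Choose an ultrafilter $\mathcal U$ on $A$ containing all the sets $\{a\in A:q\in a\}$, $q\in P$. Since $\Phi+\varepsilon s$ is a Fan function, Theorem 2.3 gives points $p_a\in\mathrm{co}\,a$ with
$$\Phi(p_a,q)+\varepsilon s(p_a,q)\ge0,\quad\forall q\in\mathrm{co}\,a.\tag{6}$$

We claim that $(p_a)$ converges in norm along $\mathcal U$. Otherwise, by Lemma 3.1, there is $\gamma>0$ such that
$$B=\Big\{b\in A:\lim_{a,\mathcal U}s(p_a,p_b)<-\gamma\Big\}\in\mathcal U.$$
Take $a_1\in B$. Given $a_1,\dots,a_{n-1}\in B$, choose $a_n\in B$ so that
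$$p_{a_k}\in a_n\quad\text{and}\quad s(p_{a_n},p_{a_k})<-\gamma,\qquad\forall k<n.$$
This is possible because each of these finitely many requirements defines a member of $\mathcal U$. For $q\in\mathrm{co}\{p_{a_1},\dots,p_{a_{n-1}}\}\subset\mathrm{co}\,a_n$, inequality (6) yields
$$\Phi(p_{a_n},q)\ge-\varepsilon s(p_{a_n},q)>\varepsilon\gamma.$$
Thus $(p_{a_n})$ is a ladder, a contradiction.

Let $p\in P$ be the limit. For fixed $q\in P$, inequality (6) holds for all $a$ in a member of $\mathcal U$. It passes to the limit by upper semicontinuity. $\square$

We can now prove the main result.

**Theorem 3.3.** *Let $K$ be a nonempty closed convex set in a Banach space $X$, and let $\varphi$ be a Fan function on $K$ without ladders. Assume the following condition, which is automatic for bounded $K$:*

*(C) there is a nonempty bounded set $K_0\subset K$ such that for each $x\in K\setminus K_0$ some $z\in K_0$ satisfies $\varphi(x,z)\le0$.*

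*Then $\varphi$ has an $\varepsilon$-solution on $K$ for every $\varepsilon>0$. These solutions can be chosen in a ball independent of $\varepsilon$.*

*Proof.* First let $K$ be bounded, with diameter $d$. We may assume $d>0$. Well-order the bounded set
$$\Gamma=\{w\in X:\mathrm{dist}(w,K)\le d\}.$$
The barycenter map $\beta(p)=\sum_wp(w)w$ is affine and continuous from $\Delta(\Gamma)$ to $X$. So $P=\beta^{-1}(K)$ is nonempty, closed and convex, and
$$\Phi(p,q)=\varphi(\beta(p),\beta(q))$$
is a Fan function on $P$. It has no ladder, since $\beta$ would carry one to a ladder for $\varphi$. By Theorem 3.2 there is $p\in P$ with $\Phi(p,q)\ge-\varepsilon d\,s(p,q)$ for all $q\in P$. Put $\hat x=\beta(p)$.

Given $z\in K\setminus\{\hat x\}$, set
$$t=\frac{\|z-\hat x\|}{d}\in(0,1],\qquad w=\hat x+\frac{z-\hat x}{t},\qquad q=(1-t)p+t1_w.$$
Here $w\in\Gamma$ because $\|w-\hat x\|=d$, and $q\in P$ because $\beta(q)=z$. Moreover $s(p,q)=t\,s(p,1_w)\le t$. Hence
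$$\varphi(\hat x,z)\ge-\varepsilon dt=-\varepsilon\|z-\hat x\|.$$

In the general case choose $r>0$ with $K_0\subset B_r$, and put $\Omega=K\cap B_{3r}$. By Proposition 2.2 (a) and (b), the Fan function
$$\varphi'(x,z)=\varphi(x,z)+\tfrac34\varepsilon(\|z\|-\|x\|)$$
has no ladder. By the bounded case it has an $\varepsilon/4$-solution $\hat x$ on $\Omega$. If $\|\hat x\|=3r$, then (C) gives $z\in K_0$ with
$$\varphi'(\hat x,z)\le-\tfrac32\varepsilon r<-\varepsilon r\le-\tfrac14\varepsilon\|z-\hat x\|,$$
which is impossible. Thus $\|\hat x\|<3r$. The convex function $z\mapsto\varphi(\hat x,z)+\varepsilon\|z-\hat x\|$ vanishes at $\hat x$ and is nonnegative on $\Omega$, a neighborhood of $\hat x$ in $K$. It is therefore nonnegative on $K$. $\square$

There is also a version without a norm.

**Theorem 3.4.** *Let $K$ be a nonempty, bounded, sequentially complete convex set in a locally convex space. If $\varphi$ is a Fan function on $K$ without ladders, then*
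$$\sup_{x\in K}\inf_{z\in K}\varphi(x,z)=0.$$

*Proof.* Well-order $K$. For $p\in\Delta(K)$, the normalized partial sums of $\sum_wp(w)w$ form a Cauchy sequence in $K$. Call its limit $\beta(p)$. The map $\beta$ is affine. It is continuous because
$$\nu(\beta(p)-\beta(q))\le\|p-q\|\sup_K\nu$$
for every continuous seminorm $\nu$. Apply Theorem 3.2 to $\varphi(\beta(p),\beta(q))$ on $\Delta(K)$ and take $q=1_z$. This gives $\varphi(\beta(p),z)\ge-\varepsilon$ for all $z\in K$, so the supremum is at least zero. It is at most zero because $\varphi(x,x)=0$. $\square$

We return to the vector problem. Fix $u^*\in Z^*$ which is nonnegative on $C$ and satisfies $\langle u^*,e\rangle=1$. Put
$$\varphi(x,z)=\sup_{y\in T(x)}\langle u^*,f(x,y,z)\rangle.\tag{7}$$

**Theorem 3.5.** *Let $K$ be a nonempty closed convex set in a Banach space. Assume that:*

*(i) each $T(x)$ is nonempty, convex and weakly compact;*

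*(ii) each $\varphi(\cdot,z)$ is norm u.s.c.;*

*(iii) $f(x,y,x)=0$ whenever $y\in T(x)$;*

*(iv) $\langle u^*,f(x,y,\cdot)\rangle$ is convex and lower semicontinuous whenever $y\in T(x)$;*

*(v) $\langle u^*,f(x,\cdot,z)\rangle$ is concave and u.s.c. on $T(x)$ for all $x,z\in K$;*

*(vi) $\varphi$ satisfies (C) and has no ladder.*

*Then (V$_\varepsilon$) has a solution for every $\varepsilon>0$.*

*Suppose in addition that every bounded sequence of $\varepsilon_n$-solutions for $\varphi$, with $\varepsilon_n\to0$, has a convergent subsequence. Then (V) has a strong solution.*

*Proof.* By (i) and (v), the superlevel sets of $\langle u^*,f(x,\cdot,z)\rangle$ in $T(x)$ are closed and convex. So this function is weakly u.s.c., and the supremum in (7) is attained. By (ii)–(iv), $\varphi$ is a Fan function. Theorem 3.3 gives an $\varepsilon$-solution $\hat x$.

As in Kien, Wong and Yao (2008), Sion's theorem now selects a single $\hat y$. Apply Theorem 2.4 on $K\times T(\hat x)$, with the weak topology on $T(\hat x)$, to
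$$\pi(z,y)=\big\langle u^*,\,f(\hat x,y,z)+\varepsilon\|z-\hat x\|e\big\rangle.$$
We obtain $\hat y\in T(\hat x)$ with $\pi(z,\hat y)\ge0$ for all $z\in K$. Since $u^*$ is negative on $-\mathrm{int}\,C$, the pair $(\hat x,\hat y)$ solves (V$_\varepsilon$).

For the last assertion, Theorem 3.3 supplies a bounded sequence of $1/n$-solutions. By (ii), the limit of a convergent subsequence is a $0$-solution. Repeat the preceding paragraph with $\varepsilon=0$. $\square$

Theorem 3.1 of Kien, Wong and Yao requires the sets $\{x:\varphi(x,z)\ge0\}$ to be weak* closed in a dual space, and gives exact solutions. Condition (ii) concerns all superlevel sets, but only in the norm topology of an arbitrary Banach space. Neither theorem contains the other.

The following example takes place in a space that is not isomorphic to a dual space.

**Example 3.6.** Let $K\subset c_0$ be nonempty, closed, bounded and convex. Let $T:K\to\ell_1$ be bounded, with continuous coordinates. Suppose that for some summable sequence $\eta_i\ge0$,
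$$x(i)\,(Tx)(i)\ge-\eta_i,\quad\forall x\in K,\ \forall i.$$
Then $\varphi(x,z)=\langle Tx,z-x\rangle$ has $\varepsilon$-solutions for all $\varepsilon>0$.

*Proof.* The map $T$ is bounded and norm-to-weak* continuous, so $\varphi$ is a Fan function. Suppose $(x_n)$ is a ladder of height $\delta$. We may assume that $x_n\to\xi\in\ell_\infty$ coordinatewise and that $Tx_n\to t\in\ell_1$ weak*. Fatou's lemma gives $\liminf\langle Tx_n,x_n\rangle\ge\sum_it(i)\xi(i)$. Hence
$$\delta\le\sum_it(i)\big(x_k(i)-\xi(i)\big),\quad\forall k.$$
The right side tends to zero by dominated convergence. So there is no ladder, and Theorem 3.3 applies. $\square$

For instance, take $(Tx)(i)=a_i(x)x(i)+b(i)$, where $b\in\ell_1$ and the $a_i\ge0$ are arbitrary continuous functions with $\sum_ia_i\le1$. If all $a_i$ vanish, $K$ is the unit ball and $b$ has infinite support, then there is no exact solution. Thus $\varepsilon$ cannot be removed from Theorem 3.3.

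**Corollary 3.7.** *(a) Let $g$ be a continuous self-map of a nonempty closed bounded convex set $K$ in a Banach space. If $g$ has no fixed point, there are $\delta>0$ and $x_n\in K$ such that*
$$\mathrm{dist}\big(g(x_n),\mathrm{co}\{x_1,\dots,x_{n-1}\}\big)\ge\|g(x_n)-x_n\|+\delta,\quad\forall n\ge2.$$

*(b) Consider a game with finitely many players, arbitrary nonempty strategy sets $S_i$, and bounded payoffs $U_i$, extended multilinearly to $K=\prod_i\Delta(S_i)$. If for some $\varepsilon>0$ there is no $\varepsilon$-Nash equilibrium in $K$, there are $\delta>0$ and profiles $x_n\in K$ such that*
$$\sum_i\big[U_i(x_n)-U_i(x_k^i,x_n^{-i})\big]\ge\delta,\quad\forall k<n.$$

*Proof.* For (a), apply Theorem 3.3 to (FP) with $\varepsilon=1/2$. For (b), apply it to the function $\sum_i[U_i(x)-U_i(z^i,x^{-i})]$ of Nikaidô and Isoda (1955), using the sum norm. Varying one component of $z$ shows that an $\varepsilon/2$-solution is an $\varepsilon$-Nash equilibrium. $\square$

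By Proposition 2.2 (b), part (a) contains Schauder's theorem. For two-person zero-sum games, the inequality in (b) becomes $U_1(x_n^1,x_k^2)-U_1(x_k^1,x_n^2)\ge\delta$. This is a larger number game in mixed strategies; Holzman (2023) obtains pure strategies in the win-lose case.

## 4. Necessity of the ladder condition

A ladder in one part of $K$ does not prevent a solution in another part. A converse must therefore concern a family of problems. We consider first restrictions to subsets, and then systems.

**Definition 4.1.** A function $\varphi$ is *monotone* if $\varphi(x,z)+\varphi(z,x)\le0$ for all $x,z$. It is *pseudomonotone* if $\varphi(x,z)\ge0$ implies $\varphi(z,x)\le0$.

Suppose the elements of $D$ are linear operators, $f(x,y,z)=y(z-x)$, and the supremum in (7) is attained. Then pseudomonotonicity of (7) is the star-pseudomonotonicity of Kien, Wong and Yao.

**Theorem 4.2.** *Let $\varphi$ be a Fan function on a closed convex set $K$ in a Banach space. Assume that for each bounded $K'\subset K$, the functions $\varphi(x,\cdot)$, $x\in K'$, have a common Lipschitz constant on $K'$.*

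*(a) If $\varphi$ is pseudomonotone and has a ladder, then it has no $0$-solution on some nonempty closed bounded convex subset of $K$.*

*(b) If $\varphi$ is monotone, then it has no ladder if and only if it has an $\varepsilon$-solution on every nonempty closed bounded convex subset of $K$, for every $\varepsilon>0$.*

*Proof.* Let $(x_n)$ be a ladder of height $\delta$, let $K'$ be its closed convex hull, and let $L$ be a Lipschitz constant for $K'$. Given $x\in K'$, choose $n$ and $z\in\mathrm{co}\{x_1,\dots,x_{n-1}\}$ with $L\|x-z\|\le\delta/2$. Then $\varphi(x_n,x)\ge\delta/2$.

In the pseudomonotone case this forces $\varphi(x,x_n)<0$, which proves (a). In the monotone case it gives $\varphi(x,x_n)\le-\delta/2$. So there is no $\varepsilon$-solution on $K'$ when $\varepsilon\,\mathrm{diam}\,K'<\delta/2$. The other implication in (b) is Theorem 3.3. $\square$

Our second converse needs no monotonicity. We give $X^N$ the sum norm and write its elements as $x=(x^1,\dots,x^N)$.

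**Theorem 4.3.** *Let $K$ be a nonempty closed bounded convex set in a Banach space $X$, and let $T:K\to X^*$ be bounded and norm continuous. The following are equivalent.*

*(a) The function $\langle Tx,z-x\rangle$ has no ladder.*

*(b) For every $N\ge1$, every Fan function $\psi$ on $K^N$ without ladders, and every $\varepsilon>0$, the function*
$$\sum_{j=1}^N\langle Tx^j,z^j-x^j\rangle+\psi(x,z)\tag{8}$$
*has an $\varepsilon$-solution on $K^N$.*

*Proof.* Assume (a). The $N$ summands in (8) are affine in $z$ and have no weak ladder. Repeated use of Proposition 2.2 (a) shows that the Fan function (8) has no ladder, and Theorem 3.3 gives (b).

Conversely, let $x_0,x_1,\dots$ be a ladder of height $\delta$. Put $L=\sup_K\|Tx\|$ and $d=\mathrm{diam}\,K$. Distinct terms are at distance at least $\delta/L$, so a finite-dimensional affine subspace contains only finitely many of them. Passing to a subsequence, we may assume that they are affinely independent. The piecewise affine path $\gamma:[0,\infty)\to K$ with $\gamma(n)=x_n$ is then injective.

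*Step 1: a continuous ladder.* Choose $N$ with $(N-2)\delta-2Ld\ge1$. Put $Ax=(Tx^1,\dots,Tx^N)$, so that $\|Ax\|\le L$. Define a continuous path $\rho:[0,\infty)\to K^N$ which moves one component at a time:
$$\rho^j(n+\sigma)=\gamma\big(n+\min\{1,(N\sigma-j+1)^+\}\big),\qquad n=0,1,\dots,\quad0\le\sigma\le1.$$
The $N$ arguments of $\gamma$ in $\rho(t)$ add up to $Nt$. Hence $\rho$ is injective. These arguments lie in $[\lfloor t\rfloor,\lfloor t\rfloor+1]$, and at most one of them is not an integer.

If $t'\le t-2$, then in at least $N-2$ components $\rho(t')$ and $\rho(t)$ are an earlier and a later term of the ladder. Therefore
$$\langle A\rho(t),\rho(t')-\rho(t)\rangle\ge1,\quad0\le t'\le t-2.\tag{9}$$
In particular $\|\rho(t)-\rho(t')\|\ge1/L$ when $|t-t'|\ge2$. It follows that $\rho$ is a homeomorphism onto a closed set $\Lambda$.

*Step 2: the coupling.* By Tietze's theorem, $\rho^{-1}$ has a continuous extension $\tau:K^N\to[0,\infty)$. Put $r=\rho\circ\tau$, $\eta=1/(2Nd)$ and
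$$\theta(x)=\max\big\{(1+\tau(x))\|x-r(x)\|,\ \eta^{-1}\|Ax-Ar(x)\|\big\}.$$
The function $\theta$ is continuous and vanishes on $\Lambda$. Define
$$\begin{aligned}
g(x)&=\rho\big(1+(1-3\theta(x))^+\tau(x)\big),\\
\ell(x)&=\eta+2L\min\{1,(3\theta(x)-1)^+\},\\
w(x)&=\min\{1,(3-3\theta(x))^+\}.
\end{aligned}$$
The map $g$ is a variant of Klee's shift along a closed ray (Klee, 1955). It has no fixed point, since its range lies in $\Lambda$ and $g(\rho(t))=\rho(t+1)$. Let
$$\psi(x,z)=h_x(z)-h_x(x),\qquad h_x(z)=\ell(x)\|z-g(x)\|-w(x)\langle Ar(x),z\rangle.$$
This is a continuous Fan function on $K^N$.

At $z=g(x)$, the value of (8) is at most
$$\big(\|Ax-w(x)Ar(x)\|-\ell(x)\big)\,\|g(x)-x\|.$$
If $\theta(x)\le2/3$, then $w(x)=1$ and the first factor is at most $2\eta/3-\eta$. If $\theta(x)\ge2/3$, it is at most $2L-(\eta+2L)$. Thus (8) has no $\varepsilon$-solution for $\varepsilon<\eta/3$.

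*Step 3: $\psi$ has no ladder.* Suppose $(v_n)$ is a ladder for $\psi$ of height $\delta'$. Consider a subsequence on which either $\theta(v_n)\ge1$ throughout or $\tau(v_n)$ is bounded. On it, $g(v_n)$, $\ell(v_n)$ and $w(v_n)Ar(v_n)$ stay in compact sets. A further subsequence of $(h_{v_n})$ would then converge uniformly on $K^N$ to a bounded function, contrary to Proposition 2.2 (b).

Hence $\tau(v_n)\to\infty$ and $\theta(v_n)<1$ for large $n$. Consequently $\|v_n-r(v_n)\|\to0$. By (9), after passing to a subsequence,
$$\langle Ar(v_n),v_k-v_n\rangle\ge\tfrac12,\quad\forall k<n.$$
If $\theta(v_n)\le1/3$ for some $n\ge2$, then $\ell(v_n)=\eta$ and $w(v_n)=1$. This gives $\psi(v_n,v_1)\le\eta Nd-\frac12=0$, which is impossible. So $g(v_n)=\rho(1)$ for all $n\ge2$, and
$$\delta'\le\psi(v_n,v_{n-1})\le\ell(v_n)\big(\|v_{n-1}-\rho(1)\|-\|v_n-\rho(1)\|\big).$$
The nonnegative numbers $\|v_n-\rho(1)\|$ thus decrease by at least $\delta'/(\eta+2L)$ at every step, a contradiction.

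Steps 2 and 3 show that (b) fails. $\square$

Consider a class of approximately solvable problems on closed bounded convex sets which contains the ladder-free ones and is closed under sums and finite direct sums. By Theorem 4.3, it contains no bounded continuous single-valued operator with a ladder. The theorem does not extend to all Fan functions: adding the nonnegative function $\|z-x\|$ never destroys a solution, although this function may have ladders.

Finally, one may ask whether the functional $u^*$ can be removed from Theorem 3.5 by forbidding only sequences that are ladders for the vector order. This fails already for two criteria.

**Example 4.4.** Let $\Delta=\Delta(\{0,1,\dots\})$, $K=\Delta\times\Delta$, $Z=\mathbb R^2$, $C=\mathbb R^2_+$ and $e=(1,1)$. There is a continuous map $f=(f_1,f_2)$, independent of $y$, with the following properties:

- both components are Fan functions;
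- (V$_\varepsilon$) has no solution for $\varepsilon<1/5$;
- there are no $\delta>0$ and $x_n\in K$ with $f(x_n,x_k)\in\delta e+C$ for all $k<n$.

*Proof.* Let $\rho:[0,\infty)\to\Delta$ be the piecewise affine path with $\rho(n)=1_n$. It is a homeomorphism onto a closed set. Extend $\rho^{-1}$ to a continuous function $\tau:\Delta\to[0,\infty)$, and put
$$\theta(p)=(1+\tau(p))\|p-\rho(\tau(p))\|,\qquad g(p)=\rho\big(1+(1-\theta(p))^+\tau(p)\big).$$
As before, $g$ has no fixed point. With $\chi(p,q)=\|q-g(p)\|-\|p-g(p)\|$ and $s$ as in (3), define
$$f_1(x,z)=\chi(x^1,z^1),\qquad f_2(x,z)=\chi(x^2,z^2)+3s(x^1,z^1).$$

Given $x\in K$ and a sufficiently small $t>0$, move $x^1$ a distance $t$ toward $g(x^1)$, and move $x^2$ a distance $4t$ toward $g(x^2)$. The resulting point $z$ satisfies
$$\|z-x\|=5t,\qquad f_1(x,z)=-t,\qquad f_2(x,z)\le-4t+3t=-t.$$
So $x$ does not solve (V$_\varepsilon$) for $\varepsilon<1/5$.

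Suppose that $f_1(x_n,x_k)\ge\delta>0$ for all $k<n$. By Proposition 2.2 (b), the sequence $g(x_n^1)$ has no convergent subsequence. Hence $\tau(x_n^1)\to\infty$ and $\theta(x_n^1)<1$ for large $n$, so $x_n^1\to0$ coordinatewise. It follows that $s(x_n^1,x_1^1)\to-1$. Since $\chi\le2$, we get $f_2(x_n,x_1)<0$ for large $n$. $\square$
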